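# Bigger Can Be Worse: The Sample Cost of Early Stopping Lazy Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized diffusion models are observed to generalize before they memorize, which suggests that early stopping can replace a limit on model size. We prove that in the lazy regime it cannot always do so. We work in fixed dimension, learn the score by kernel gradient flow separately at each noise level, and sample with the reverse SDE. Our kernels have a cusp of order $\nu<2$ and include the tangent kernel of a one-hidden-layer ReLU network ($\nu=1$). For every training set, and for stopping times up to $\exp(\sigma^{-\gamma})$ at noise $\sigma$, with $\gamma<2$, a generated sample that lies on the data manifold is almost surely a copy of a training point. We then take Gaussian data on a proper subspace of dimension at least two, and ask for accuracy in total variation at terminal noise $\eta$. A lazy ReLU network of any fixed width, with a skip connection, needs a number of samples independent of $\eta$. Its infinite-width limit needs at least $\eta^{-1+o(1)}$ samples, even with the best polynomially bounded stopping times. This exponent is attained if different output coordinates may be stopped at different times.

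## 1 Introduction

A diffusion model that minimizes its training loss over all functions can only return its training data. One way to prevent this is to keep the model small relative to the dataset (Yoon et al., 2023; Kadkhodaie et al., 2024). Favero, Sclocchi and Wyart (2025) and Bonnaire et al. (2025) identified a second way. The time at which a large model starts to memorize grows linearly with the number $P$ of training points, so training can be stopped before then.

Favero et al. explain this law with a kernel argument. Suppose the kernel behaves like $\kappa(0)-C|x-y|^\nu$ near the diagonal. Memorizing at noise level $\sigma$ requires fitting a localized field, or *scorelet*, around each training point, which takes time at least of order $P/\sigma^\nu$. The time needed to learn the population score does not depend on $P$. At fixed $\sigma$, a generalization window therefore opens as $P$ grows.

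A sampler, however, uses all noise levels with the same $P$. We ask whether the window can be made uniform in the noise, so that a large model stopped at the right time is as good as a small one. For data on a manifold, the same exponent $\nu$ prevents this. We prove the following results for kernel gradient flow and the reverse SDE sampler.

- **Valid samples are copies.** For rough kernels ($\nu<2$) and stopping times up to $\exp(\sigma^{-\gamma})$, with $\gamma<2$, the generated law consists of atoms at the training points and a density on the ambient space (Theorem 1).
- **A sample complexity lower bound.** For sufficiently spread-out data on a manifold, these models need $P\ge\eta^{-(2-\nu)+o(1)}$ to approximate the data law at terminal noise $\eta$ in total variation. This holds for all polynomially bounded stopping times (Theorem 2).
- **A separation by width alone.** On a Gaussian supported on a subspace, a lazy ReLU network of fixed width with a skip connection has statistical error $O(P^{-1/2})$, uniformly in $\eta$ (Theorem 3). At infinite width, the exponent in Theorem 2 is attained with coordinate-dependent stopping times (Theorem 4).
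- **Finite overparameterized widths.** In the same example, suppose the activation patterns can interpolate the training set. As $\sigma\to0$, no stopping time shared by all outputs improves on the validation loss of the untrained model (Proposition 5).

All proofs are in the appendices.

## 2 Kernel Diffusion Models and Stopping Schedules

Let $X=\{x_1,\dots,x_P\}$ be distinct points of $\mathbb R^d$, with $d\ge2$, and let $q$ be the data law. Write
$$p_\sigma=\frac1P\sum_{i}\mathcal N(x_i,\sigma^2I),\qquad q_\sigma=q*\mathcal N(0,\sigma^2I).$$
Throughout, $z\sim\mathcal N(0,I_d)$, and $B_R$ is the closed ball of radius $R$ about the origin.

**Training.** Let $K$ be a kernel with reproducing kernel Hilbert space $\mathcal H$ and norm $\|\cdot\|$. The model $f=(f^1,\dots,f^d)$ estimates $\sigma$ times the score. The training and validation losses of coordinate $a$ are
$$\widehat L_a(g)=\frac1P\sum_i\mathbb E\big(g(x_i+\sigma z)+z_a\big)^2,\qquad L_a(g)=\mathbb E_{x\sim q,\,z}\big(g(x+\sigma z)+z_a\big)^2 .$$
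Each coordinate starts at zero and follows the flow
$$\partial_\tau f^a=-\tfrac12\nabla_{\mathcal H}\widehat L_a(f^a)=\int K(\cdot,x)\big(\sigma\partial_a\log p_\sigma(x)-f^a(x)\big)\,p_\sigma(dx).\tag{1}$$
This is the dynamics analyzed by Favero et al., with the target multiplied by $\sigma$.

**Stopping schedules.** Fix a maximal noise level $S\ge1$. A *schedule* consists of Borel functions $\tau_1(\sigma),\dots,\tau_d(\sigma)\ge0$ that are bounded on compact subsets of $(0,S]$. It may depend on both $X$ and $q$, so our lower bounds cover oracle stopping rules. We set $\tau(\sigma)=\max_a\tau_a(\sigma)$ and write $f_\sigma$ for the stopped model.

**Sampling.** Starting from $Y_S\sim\mathcal N(0,S^2I)$, the sampler solves
$$Y_\sigma=Y_S+2\int_\sigma^S f_u(Y_u)\,du+W_{S^2-\sigma^2},\tag{2}$$
where $W$ is a Brownian motion. It returns $Y_\eta$ at a terminal noise level $\eta\ge0$, and its target is $q_\eta$. We define $Y_0=\lim_{\sigma\to0}Y_\sigma$ when the limit exists, and $Y_0=0$ otherwise.

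**Rough kernels.** Let $0<\nu<2$ and $m=d+2$. A continuous kernel that is smooth off the diagonal is *$\nu$-rough* if there is a constant $C_0$ such that the following hold for all $R\ge1$.

- **(K1)** Every smooth $g$ supported in $B_R$ lies in $\mathcal H$, and for all $0<r\le R$,
$$\|g\|^2\le(2R)^{C_0}\,r^{-d-\nu}\sum_{|\alpha|\le m}r^{2|\alpha|}\|\partial^\alpha g\|_{L^2}^2 .$$
- **(K2)** We have $K(y,y)\le C_0(1+|y|^2)$. For distinct $x,y\in B_R$ and $|\alpha|\le m$,
$$|\partial_x^\alpha\nabla_yK(x,y)|\le(2R)^{C_0}|x-y|^{\nu-1-|\alpha|}.$$

Condition (K1) implies that a bump of height one and radius $r$ has squared norm $O(r^{-\nu})$. Condition (K2) says that the cusp is no sharper than $|x-y|^\nu$.

**Lazy ReLU networks.** Let $\tilde y=(y,1)$, draw $w_1,w_2,\dots$ independently from $\mathcal N(0,I_{d+1})$, and set $I_j(y)=\mathbf 1\{w_j\cdot\tilde y>0\}$. A one-hidden-layer ReLU network of width $M$, with output weights initialized to $\pm1$ and an affine skip connection, has tangent kernel (Jacot et al., 2018)
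$$K_M(x,y)=\tilde x\cdot\tilde y+\frac1M\sum_{j=1}^M I_j(x)I_j(y)\big[\tilde x\cdot\tilde y+(w_j\cdot\tilde x)(w_j\cdot\tilde y)\big].$$
We use this kernel for each output coordinate and write $K_\infty=\mathbb EK_M$. Appendix A shows that $K_\infty$ is $1$-rough and that $e^{-|x-y|^\nu}$ is $\nu$-rough.

## 3 Lower Bounds: The Two Time Scales Cross at Low Noise

**Intuition.** Near a data manifold, the model must learn a field that points toward the manifold with slope $1/\sigma$. Such a field has squared norm of order $\sigma^{-2}$, and this is also its learning time. The $P$ scorelets have total squared norm of order $P\sigma^{-\nu}$. They are the cheaper way to fit the data when
$$P\sigma^{2-\nu}\ll1 .$$
Once they are fitted, almost no gradient remains to drive the learning of the manifold. Away from the training points, the model then fails to remove the noise injected by the sampler.

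**Valid samples are copies.** The first consequence needs no assumption on the data.

**Theorem 1.** *Let $K$ be $\nu$-rough and let $X$ be any finite training set. Suppose that $\tau(\sigma)\le\exp(\sigma^{-\gamma})$ for some $\gamma\in(0,2)$ and all small $\sigma$. Then $Y_\sigma$ converges almost surely as $\sigma\to0$, and for every Borel set $\mathcal M$ of Lebesgue measure zero,*
$$\mathbb P(Y_0\in\mathcal M\setminus X)=0 .$$

In particular, if $q$ has no atoms and lies on a lower-dimensional manifold, then $\mathrm{TV}(Y_0,q)=1$ for every $P$.

**The cost of finite resolution.** The target $q_\eta$ has a smooth density when $\eta>0$. The obstruction then becomes a lower bound on the number of samples.

**Theorem 2.** *Let $K$ be $\nu$-rough. Let $\mathcal M$ be an affine subspace or a compact $C^1$ submanifold, of dimension less than $d$. Let $q$ be a law on $\mathcal M$ with sub-Gaussian tails such that*
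$$q(B(x,s))\le Cs^{\kappa}\quad\text{for all }x\text{ and }s\le1,\qquad\kappa=\max\{2,\,4-2\nu\}.$$
*Fix $\varepsilon\in(0,1)$, let $\eta\to0$, and draw $P\le\eta^{-(2-\nu)(1-\varepsilon)}$ training points independently from $q$. With probability tending to one,*
$$\mathrm{TV}(Y_\eta,q_\eta)\ge1-o(1)$$
*uniformly over all schedules with $\tau(\sigma)\le\exp(\eta^{-\varepsilon/2})$ on $[\eta,S]$.*

For the ReLU kernel, the small-ball condition holds whenever $q$ has a bounded density on $\mathcal M$ and $\dim\mathcal M\ge2$.

**Outline of the proofs.** Comparison with the scorelets bounds $\|f_\sigma\|$, and the bound is integrable at $\sigma=0$ because $\nu<2$. A norm bound alone is insufficient, since functions in $\mathcal H$ need not be Lipschitz. However, the trained function is built almost entirely from kernel sections centered near the training points, and these are smooth elsewhere. This turns the norm bound into a gradient bound away from $X$. In that region the final stretch of the sampler is close to a translation, so the noise injected during that stretch survives in the output.

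## 4 Narrow vs. Wide Networks on a Gaussian Subspace

Let $V=\mathrm{span}(e_1,\dots,e_k)$, with $2\le k<d$, and let $q$ be the standard Gaussian on $V$. The ideal model $f^*=\sigma\nabla\log q_\sigma$ is
$$f^{*a}(y)=-\frac{\sigma y_a}{1+\sigma^2}\quad(a\le k),\qquad f^{*a}(y)=-\frac{y_a}{\sigma}\quad(a>k).$$
The skip connection represents it exactly at every width. Theorem 2 nevertheless shows that $K_\infty$ fails when $P\le\eta^{-1+\varepsilon}$.

**Fixed width.** In the next two bounds, the term $\sqrt k/S^2$ comes from initializing the sampler. It can be made arbitrarily small by increasing $S$.

**Theorem 3.** *Fix a finite width $M$ and use the schedule $\tau_a(\sigma)=P/\sigma^3$. For almost every choice of weights and every $\delta>0$, there are $C$ and $P_0$ such that the following holds for $P\ge P_0$. With probability at least $1-\delta$ over the training set,*
$$\mathrm{TV}(Y_\eta,q_\eta)\le\frac{\sqrt k}{S^2}+\frac{C}{\sqrt P}\qquad\text{for all }\eta\in[0,S].$$

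This schedule is among those allowed in Theorems 1 and 2. The architecture, training algorithm and sampler are also the same, so the separation is due to width.

**The exponent at infinite width.** The lower bound cannot be raised by a power of $\eta$.

**Theorem 4.** *Use $K_\infty$, with $\tau_a=\sqrt P$ for $a\le k$ and $\tau_a=P/\sigma$ for $a>k$. There is $C=C(d,S)$ such that, for $P\ge3$ and $0<\eta\le S$,*
$$\mathbb E\,\mathrm{TV}(Y_\eta,q_\eta)\le\frac{\sqrt k}{S^2}+C\left(\frac{(\log P)^C}{P\eta}+\frac{\log(S/\eta)}{\sqrt P}\right)^{1/2}.$$

The best polynomially bounded schedule therefore needs $\eta^{-1+o(1)}$ samples at infinite width. The schedule in Theorem 4 uses knowledge of $V$. If all coordinates must share a stopping time, the lower bound still holds, and Appendix C.2 shows that $\eta^{-4-\varepsilon}$ samples suffice. We do not determine the exponent for that smaller class.

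**Large finite widths.** For a fixed training set, schedule and $\eta>0$, the width-$M$ sampler converges in total variation to the infinite-width sampler (Appendix C.3). The failure in Theorem 2 thus persists at sufficiently large finite widths.

For the validation loss, we can give an explicit condition on the width. Call the network *overparameterized* if $M=\infty$ or if the matrix $(I_j(x_i))_{j,i}$ has rank $P$.

**Proposition 5.** *Fix a training set drawn from $q$, and fix the weights. Let $f_{\sigma,\tau}$ be the model with all coordinates stopped at time $\tau$. Almost surely, if the network is overparameterized, then*
$$\lim_{\sigma\to0}\ \inf_{\tau\ge0}\ \sum_{a=1}^dL_a(f^a_{\sigma,\tau})=d .$$

The value $d$ is the loss of the untrained model, whereas the optimal loss tends to $k$. Proposition 5 places no upper limit on the training time.

## 5 Related Work

**Early stopping in diffusion models.** Our setting, the scorelets and the scale $P/\sigma^\nu$ come from Favero et al. (2025). Their window concerns fixed $\sigma$ and growing $P$, and our results do not contradict it. Bonnaire et al. (2025) and Urfin et al. (2026b) derive the separation of time scales in high dimension. Latourelle-Vigeant et al. (2026) characterize kernel gradient flow and its samples when $P$ is proportional to $d$. Farghly et al. (2026) study the absence of benign overfitting, and Garnier-Brun et al. (2026) find a bias toward the training data before the test loss is minimized. We know of no earlier sample complexity separation between a narrow diffusion model and its optimally stopped infinite-width limit.

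**The role of width.** George et al. (2025) compute learning curves for random-feature denoisers as a function of width. In U-Net experiments, Urfin et al. (2026a) find that large early-stopped models outperform small fully trained ones. In supervised learning, Simon et al. (2024) show under a Gaussian universality ansatz that more random features help when the ridge is tuned. Theorems 2 and 3 rule out a general principle of this kind for early-stopped diffusion models.

**Manifolds and proof techniques.** Pidstrigach (2022) showed that a sampler needs an exploding drift to reach a lower-dimensional support, and that it memorizes if its drift stays sufficiently close to the empirical score. Theorem 1 describes the output of a trained model without assuming that it is close to any score. Comparing a kernel estimator with a sum of bumps is a technique used by Rakhlin and Zhai (2019) for Laplace interpolation. Our upper bounds use the standard Girsanov argument (Chen et al., 2023) and leave-one-out stability in the style of Lei and Ying (2020).

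## 6 Conclusion

The table gives the sample complexity of lazy ReLU models on the Gaussian subspace, at fixed accuracy in total variation.

| Model | Terminal noise $\eta>0$ | Terminal noise $0$ |
|---|---|---|
| Fixed width | $O(1)$ | $O(1)$ |
| Infinite width, best polynomially bounded schedule | $\eta^{-1+o(1)}$ | No sample size suffices |

Early stopping delays memorization, but for rough kernels it cannot resolve a manifold much below the scale $P^{-1/(2-\nu)}$. In our example, limiting the width removes this barrier. The lower bounds concern fine-scale accuracy and do not imply a large Wasserstein error. They do not cover feature learning, smooth kernels, or networks that predict the clean sample instead of the score.

## Appendix A: Examples of Rough Kernels

In the appendices, $c$ and $C$ are positive constants that may change from line to line. We write $C_R$ for a quantity bounded by a fixed power of $2R$.

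**The kernel $e^{-|x-y|^\nu}$.** Condition (K2) follows by differentiation. The Fourier transform is positive and comparable to $(1+|\omega|)^{-d-\nu}$ (Blumenthal and Getoor, 1960). Condition (K1) then follows from
$$(1+|\omega|)^{d+\nu}\le C_R\,r^{-d-\nu}(1+r|\omega|)^{2m}.$$

**The ReLU kernel.** Let $n(y)=\tilde y/|\tilde y|\in\mathbb S^d$ and $\theta=2\arcsin(|n(x)-n(y)|/2)$. Then
$$K_\infty(x,y)=|\tilde x||\tilde y|\left(\cos\theta+\frac{\sin\theta+2(\pi-\theta)\cos\theta}{2\pi}\right).$$
On $B_R$, the derivatives of $n$ are bounded and
$$\frac{|x-y|}{CR^2}\le|n(x)-n(y)|\le\frac{2R}{\sqrt{1+R^2}}.$$
By the chain rule, the derivatives of $\theta$ and $K_\infty$ of order $1\le j\le m+1$ are at most $C_R|x-y|^{1-j}$. This gives (K2) with $\nu=1$.

For (K1), note that $K_\infty-K^{\rm step}$ is positive semidefinite, where
$$K^{\rm step}(x,y)=\mathbb E\,I_1(x)I_1(y)=\frac{\pi-\theta}{2\pi}.$$
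On $\mathbb S^d$, this kernel has eigenvalues comparable to $l^{-d-1}$ on spherical harmonics of odd degree $l$ (Bach, 2017, Appendix D). Transport $g$ to the upper hemisphere by $n$ and extend it to an odd function, with harmonic components $g_l$. Then
$$\|g\|^2\le C\sum_{l\text{ odd}}l^{d+1}\|g_l\|_{L^2}^2\le Cr^{-d-1}\sum_l\big(1+(rl)^{2m}\big)\|g_l\|_{L^2}^2 .$$
Changing coordinates in the $L^2$ and $H^m$ norms costs a factor $C_R$. This proves (K1).

## Appendix B: Proofs of the Lower Bounds

Assume $X\subset B_R$, and let $\Delta$ be the minimum distance between training points. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $B_1$ and is supported in the interior of $B_2$.

### B.1 Scorelets bound the norm

Convexity gives $\partial_\tau\|f^a-g\|^2\le\widehat L_a(g)-\widehat L_a(f^a)$ for every $g\in\mathcal H$. Since the training loss is nonincreasing, at time $\tau$ we have
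$$\|f^a-g\|^2+\tau\widehat L_a(f^a)\le\|g\|^2+\tau\widehat L_a(g).\tag{3}$$

**Lemma 6.** *If $K$ is $\nu$-rough and $\sigma\le r\le\min\{\Delta/4,1\}$, then at every time $\tau$,*
$$\|f^a\|^2+\tau\widehat L_a(f^a)\le C_R\frac{Pr^{2-\nu}}{\sigma^2}+C\tau e^{-r^2/(4\sigma^2)}.$$

*Proof.* Take
$$g(y)=-\frac1\sigma\sum_i(y-x_i)_a\,\chi\!\left(\frac{y-x_i}{r}\right).$$
The summands have disjoint supports, so $\|\partial^\alpha g\|_{L^2}^2\le CPr^{d+2-2|\alpha|}/\sigma^2$. By (K1), $\|g\|^2\le C_RPr^{2-\nu}/\sigma^2$.

The residual $g(x_i+\sigma z)+z_a$ vanishes when $|z|\le r/\sigma$. Otherwise its absolute value is at most $3|z|$. Hence $\widehat L_a(g)\le Ce^{-r^2/(4\sigma^2)}$. Now apply (3) and $\|f^a\|^2\le2\|f^a-g\|^2+2\|g\|^2$. ∎

Define
$$r(\sigma)=2\sigma\sqrt{\log(e+\tau(\sigma))},\qquad\|f_\sigma\|=\max_a\|f_\sigma^a\|.$$
Whenever $r(\sigma)\le\min\{\Delta/4,1\}$, Lemma 6 gives
$$\|f_\sigma\|\le C_R\frac{\sqrt P\,r(\sigma)^{1-\nu/2}}{\sigma}.\tag{4}$$

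### B.2 The gradient away from the training set

**Lemma 7.** *Let $K$ be $\nu$-rough. Then $f_\sigma$ is $C^1$. Suppose $2r(\sigma)\le\rho\le1$, and let $\mu$ be a measure of mass at most one on $\{y\in B_{R+1}:\mathrm{dist}(y,X)\ge2\rho\}$. With $\mu^*(s)=\sup_x\mu(B(x,s))$,*
$$\int|\nabla f_\sigma|\,d\mu\le C_R\|f_\sigma\|\sum_{s\in\{2\rho,4\rho,\dots\}}\big(s^{\nu-2}\mu^*(s)\big)^{1/2}+\frac{C_R}{\rho}.$$

*Proof.* Fix an output coordinate $f=f_\sigma^a$ and an input coordinate $b$. Integrating (1) in time gives
$$f=\int K(\cdot,x)u(x)\,p_\sigma(dx),\qquad\|u\|_{L^2(p_\sigma)}\le\tau(\sigma),\tag{5}$$
because the residual in (1) always has $L^2(p_\sigma)$ norm at most one. In particular, $\langle g,f\rangle=\int gu\,dp_\sigma$ for all $g\in\mathcal H$.

Since $d\ge2$, the function $|x|^{\nu-1}$ is locally in $L^{2+\delta}$ for some $\delta>0$. By (K2) and uniform integrability, $y\mapsto\nabla_yK(\cdot,y)$ is continuous into $L^2(p_\sigma)$. Thus $f$ is $C^1$, and
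$$\partial_bf(y)=\int\partial_{y_b}K(x,y)u(x)\,p_\sigma(dx).$$
We split this integral using the cutoff
$$\zeta_y(x)=\chi\!\left(\frac{x}{R+2}\right)\left[1-\chi\!\left(\frac{2(x-y)}{\rho}\right)\right].$$

*The part with weight $1-\zeta_y$.* This weight is supported on $B(y,\rho)\cup\{|x|\ge R+2\}$. On the first set, the density of $p_\sigma$ is at most $\sigma^{-d}e^{-\rho^2/(2\sigma^2)}$, and
$$\int_{B(y,\rho)}|\nabla_yK|^2\,dx\le C_R\rho^{d+2\nu-2}.$$
The second set is at distance at least $2$ from $X$, and $\nabla_yK$ grows polynomially there. Together these give
$$\int(1-\zeta_y)^2|\nabla_yK|^2\,dp_\sigma\le C_R\rho^{-2}e^{-\rho^2/(4\sigma^2)}.$$
Our assumption on $\rho$ implies $\tau(\sigma)\le e^{\rho^2/(16\sigma^2)}$. By Cauchy–Schwarz, this part contributes at most $C_R/\rho$.

*The part with weight $\zeta_y$.* Define the smooth, compactly supported function
$$g(x)=\int\mathrm{sign}(\partial_bf(y))\,\zeta_y(x)\,\partial_{y_b}K(x,y)\,\mu(dy).$$
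Then $\int|\partial_bf|\,d\mu\le\langle g,f\rangle+C_R/\rho$. Decompose $g=\sum_sg_s$ using
$$1-\chi\!\left(\frac{2(x-y)}\rho\right)=\sum_{s\in\{2\rho,4\rho,\dots\}}\left[\chi\!\left(\frac{2(x-y)}s\right)-\chi\!\left(\frac{4(x-y)}s\right)\right].$$
The term indexed by $s$ is supported on $s/4\le|x-y|\le s$, so only $s\le32R$ contribute. By (K2),
$$|\partial^\alpha g_s(x)|\le C_Rs^{\nu-1-|\alpha|}\mu(B(x,s)).$$
Also, $\int\mu(B(x,s))^2dx\le Cs^d\mu^*(s)$. Applying (K1) at scale $s$ gives $\|g_s\|^2\le C_Rs^{\nu-2}\mu^*(s)$. Summing over $s$, $a$ and $b$ proves the lemma. ∎

### B.3 The injected noise survives

Fix $0<h\le S$, $0\le\eta\le h/2$ and $\rho>0$. Call a point $y$ *calm* if
$$\int_\eta^h|f_\sigma(y)|\,d\sigma\le\frac{\rho}{100},\qquad\int_\eta^h\sup_{B(y,\rho)}|\nabla f_\sigma|\,d\sigma\le\frac1{100}.$$
Let $G$ be the union of the open balls of radius $\rho/8$ around calm points.

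**Lemma 8.** *Suppose that $Y$ solves (2) on $[\eta,S]$. For every Borel set $E\subset G$,*
$$\mathbb P(Y_\eta\in E)\le C\sup_{v\in\mathbb R^d}\mathcal N(v,4h^2I)(E)+Ce^{-c\rho^2/h^2},$$
*where $c$ and $C$ depend only on $d$.*

*Proof.* Let $U_\sigma=W_{S^2-\sigma^2}-W_{S^2-h^2}$ for $\sigma\in[\eta,h]$. Outside an event of probability $Ce^{-c\rho^2/h^2}$, we have $\sup_\sigma|U_\sigma|\le\rho/100$. Suppose that this holds and that $Y_\eta$ is within $\rho/8$ of a calm point $y$.

Calmness gives $\int_\eta^h\sup_{B(y,\rho)}|f_\sigma|\,d\sigma\le\rho/50$. As long as the path on $[\eta,\sigma]$ remains in $B(y,\rho)$, equation (2) gives
$$|Y_\sigma-Y_\eta|\le\frac{2\rho}{50}+\frac{2\rho}{100}<\frac\rho8 .$$
By continuity, this holds on all of $[\eta,h]$. The path therefore stays in the closed ball $D$ of radius $\rho/2$ around $Y_h$, and $D\subset B(y,\rho)$. In particular,
$$\int_\eta^h\sup_D|\nabla f_\sigma|\,d\sigma\le\frac1{100}.\tag{6}$$

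Condition on a value of $Y_h$ satisfying (6). Let $\bar Y$ solve (2) from $Y_h$ with the same noise, but with $f_\sigma$ composed with the projection onto $D$. The modified drift is globally Lipschitz. By uniqueness, $\bar Y=Y$ on the event just considered.

Write
$$U_\sigma=\frac{h^2-\sigma^2}{h^2-\eta^2}\,\xi+\text{a Brownian bridge},\qquad\xi\sim\mathcal N\big(0,(h^2-\eta^2)I\big),$$
where $\xi$, the bridge and $Y_h$ are independent. Condition also on the bridge, so that $\bar Y_\eta=\Psi(\xi)$.

By (6), the solutions for two values $\xi,\xi'$ satisfy
$$\sup|\bar Y-\bar Y'|\le|\xi-\xi'|+\tfrac1{50}\sup|\bar Y-\bar Y'|.$$
Hence $\Psi-\mathrm{id}$ is $\frac1{49}$-Lipschitz. It follows that $\Psi$ is a bijection and that $\Psi$ and $\Psi^{-1}$ are $2$-Lipschitz. The density of $\Psi(\xi)$ at $x$ is therefore at most $Ch^{-d}\exp\big(-|x-\Psi(0)|^2/(8h^2)\big)$. Integrating over $E$ and removing the conditioning finishes the proof. ∎

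### B.4 Proof of Theorem 1

For small $\sigma$ we have $r(\sigma)\le3\sigma^{1-\gamma/2}$. By (4),
$$\|f_\sigma\|\le C\sigma^{(1-\gamma/2)(1-\nu/2)-1},$$
which is integrable at zero. Since $|f_\sigma(y)|\le C\|f_\sigma\|(1+|y|)$, Grönwall's inequality shows that the path is bounded and converges, and that (2) holds on $[0,S]$.

Fix $\rho\le1$ and $R\ge1$ with $X\subset B_R$. For small $\sigma$, Lemma 7 with $\mu$ a point mass gives
$$|\nabla f_\sigma(y)|\le C(R,\rho)\big(\|f_\sigma\|+1\big)$$
for all $y\in B_{R+1}$ at distance at least $2\rho$ from $X$. Thus, with $\eta=0$ and $h$ small enough, every point of
$$D_{R,\rho}=\{y\in B_R:\mathrm{dist}(y,X)\ge3\rho\}$$
is calm. Since $\mathcal M$ is null, Lemma 8 gives $\mathbb P(Y_0\in\mathcal M\cap D_{R,\rho})\le Ce^{-c\rho^2/h^2}$. Let $h\to0$, and then let $\rho\to0$ and $R\to\infty$. ∎

### B.5 Proof of Theorem 2

**Scales.** Set
$$R=\log(1/\eta),\qquad h=\eta^{1-\varepsilon/4},\qquad r_*=3\eta^{1-\varepsilon/2},\qquad\rho=\frac1{R\sqrt P}.$$
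For small $\eta$, every allowed schedule satisfies $r(\sigma)\le3\sigma\eta^{-\varepsilon/4}\le r_*$ on $[\eta,h]$. The bound on $P$ gives
$$r_*\le3\eta^{\varepsilon/2}P^{-1/(2-\nu)}.$$
Hence $h/\rho\le r_*/\rho\le3R\eta^{\varepsilon/2}$. All factors $C_R$ are polylogarithmic in $1/\eta$.

**The training set.** Sub-Gaussian tails imply that $X\subset B_R$ with probability tending to one. Since $\kappa\ge2(2-\nu)$,
$$\mathbb P(\Delta<4r_*)\le CP^2r_*^\kappa\to0.$$
When $X\subset B_R$ and $\Delta\ge4r_*$, (4) gives, for all allowed schedules and all $\sigma\in[\eta,h]$,
$$\|f_\sigma\|\le N(\sigma):=C_R\frac{\sqrt P\,(3\sigma\eta^{-\varepsilon/4})^{1-\nu/2}}{\sigma},\qquad\Lambda:=\int_\eta^hN(\sigma)\,d\sigma\le C_R\,\eta^{(2-\nu)\varepsilon/4}.$$

Next define
$$Z_\sigma=\sup_{\|g\|\le1}\big(\|g\|_{L^1(q_\sigma)}-\|g\|_{L^1(p_\sigma)}\big)\ge0.$$
By Jensen's inequality, its expectation can only increase if $p_\sigma$ is replaced by the empirical measure of $P$ independent draws from $q_\sigma$. Symmetrization and contraction bound the latter expectation by $4(\mathbb E_{q_\sigma}K(y,y)/P)^{1/2}$ (Bartlett and Mendelson, 2002). So $\mathbb EZ_\sigma\le C/\sqrt P$. By Markov's inequality, with probability $1-O(1/R)$,
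$$\int_\eta^hN(\sigma)Z_\sigma\,d\sigma\le\frac{R\Lambda}{\sqrt P}=R^2\Lambda\rho.\tag{7}$$
None of these events involves the schedule. Assume that they hold and fix any allowed schedule.

**Most points are calm.** Let $q'$ be the restriction of $q$ to $D_{R,\rho}$. Since $\kappa\ge2$, we have $q(B(x,s))\le Cs^2$ for all $s$. The mass of $q'$ is therefore at least $1-o(1)-CP\rho^2=1-o(1)$.

Set $\ell_\sigma(y)=\max_{|y'-y|\le\rho}|\nabla f_\sigma(y')|$. Let $\mu$ be the image of $q'$ under the Borel map that selects the lexicographically first maximizer. For $s\ge\rho$, we have $\mu^*(s)\le\min\{Cs^2,1\}$. The sum in Lemma 7 is then bounded by a constant, so
$$\iint_\eta^h\ell_\sigma(y)\,d\sigma\,q'(dy)\le C_R\left(\Lambda+\frac h\rho\right)=o(1).\tag{8}$$

For $\sigma\le h$ and small $\eta$, we have $\mathbb P(\sigma|z|\le\rho)\ge1/2$. Consequently,
$$|f_\sigma(y)|\le\rho\,\ell_\sigma(y)+2\,\mathbb E_z|f_\sigma(y+\sigma z)|.$$
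Since $\widehat L_a(f^a_\sigma)\le1$, we have $\|f^a_\sigma\|_{L^1(p_\sigma)}\le2$, and hence $\|f^a_\sigma\|_{L^1(q_\sigma)}\le2+N(\sigma)Z_\sigma$. Using (7) and (8),
$$\iint_\eta^h|f_\sigma(y)|\,d\sigma\,q'(dy)\le o(\rho)+Ch+CR^2\Lambda\rho=o(\rho).$$
By Markov's inequality, the calm points have $q$-mass $1-o(1)$.

**A distinguishing event.** Let $E=G\cap\{y:\mathrm{dist}(y,\mathcal M)\le R\eta\}$. Since $R\eta/\rho\to0$, we have $q_\eta(E)\to1$.

The set $\mathcal M$ is contained in finitely many Lipschitz graphs over hyperplanes. Integrating first in the direction transverse to each hyperplane gives
$$\sup_v\mathcal N(v,4h^2I)(E)\le CR\eta/h\to0.$$
Lemma 8 now gives $\mathbb P(Y_\eta\in E)\to0$. All the estimates are uniform over the allowed schedules. ∎

## Appendix C: Proofs of the Upper Bounds

Consider two processes of the form (2) on $[\eta,S]$, with $\eta>0$ and measurable fields $f,g$ of at most linear growth. By Girsanov's theorem, the KL divergence of the first path law from the second equals that of the initial laws plus
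$$\int_\eta^S\mathbb E\,|f_\sigma(Y_\sigma)-g_\sigma(Y_\sigma)|^2\,\frac{d\sigma}{\sigma},$$
where $Y$ is the first process.

The process with field $f^*$, started from $q_S$, has marginals $q_\sigma$. Moreover, $\mathrm{KL}(q_S\,\|\,\mathcal N(0,S^2I))\le k/(4S^4)$. Pinsker's inequality therefore gives
$$\mathrm{TV}(Y_\eta,q_\eta)\le\frac{\sqrt k}{S^2}+\left(\int_\eta^S\|f_\sigma-f^*\|_{L^2(q_\sigma)}^2\frac{d\sigma}\sigma\right)^{1/2}.\tag{9}$$
This also holds at $\eta=0$. Indeed, the path divergence on $(0,S]$ is the increasing limit of those on $[\eta,S]$, and the ideal path converges to a sample from $q$.

### C.1 Proof of Theorem 3

Constants here may depend on $d$, $S$, $M$ and the weights. Almost surely, the hyperplanes $\{w_j\cdot\tilde y=0\}$ meet $V$ in distinct hyperplanes of $V$.

**Normalized features.** For $x\in V$ and $y=x+\sigma z$, put
$$\hat y=\left(\frac{x+\sigma z_V}{\sqrt{1+\sigma^2}},\ z_{V^\perp}\right),\qquad\Phi_\sigma=\big(I_j(y)(\hat y,1)\big)_{j=0}^M,$$
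where $I_0\equiv1$. For $\sigma>0$, the entries of $\Phi_\sigma$ are functions of $y$ and span $\mathcal H$. As a function of $(x,z)$, $\Phi_\sigma$ is also defined at $\sigma=0$.

Let $\Gamma_\sigma=\mathbb E_{x,z}\Phi_\sigma\Phi_\sigma^\top$. We claim that it is positive definite for every $\sigma\in[0,S]$. The vector $\hat y$ is standard Gaussian, and $I_1,\dots,I_M$ are indicators of half-spaces in $\hat y$ with distinct boundaries. Suppose $\sum_jI_jl_j=0$ almost everywhere, with each $l_j$ affine. Compare the two sides of the $j$th boundary near a point that lies on no other boundary. This gives $l_j=0$ for each $j\ge1$, and then $l_0=0$, proving the claim.

For almost every $x$, the matrix $\mathbb E_z\Phi_\sigma\Phi_\sigma^\top$ is continuous in $\sigma\in[0,S]$ and bounded by $C(1+|x|^2)$. Averages of i.i.d. continuous functions on a compact set with an integrable envelope converge uniformly (Jennrich, 1969, Theorem 2). So, with probability tending to one, the empirical version $\widehat\Gamma_\sigma$ satisfies
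$$\widehat\Gamma_\sigma\succeq\tfrac12\Gamma_\sigma\succeq cI\qquad\text{for all }\sigma\in[0,S].\tag{10}$$

**Statistical error.** Let $\bar f^a$ minimize $\widehat L_a$ over $\mathcal H$. On the event (10), the normal equations give
$$\|\bar f^a-f^{*a}\|_{L^2(p_\sigma)}^2\le C|\xi_a|^2,\qquad\xi_a=\frac1P\sum_i\mathbb E_z\big[\Phi_\sigma\,(z_a+f^{*a}(x_i+\sigma z))\big].$$
For $a>k$, the integrand vanishes. For $a\le k$, the summands are independent and centered, because $f^{*a}(y)=-\mathbb E[z_a\mid y]$.

In the latter case, the term containing $f^{*a}$ is at most $C\sigma(1+|x_i|^2)$. Since $\Phi_0$ does not involve $z_a$, the other term equals $\mathbb E_z[(\Phi_\sigma-\Phi_0)z_a]$. The probability that some $I_j(x+\sigma z)$ differs from $I_j(x)$ is at most $C\sigma$. Cauchy–Schwarz then gives $\mathbb E|\Phi_\sigma-\Phi_0|^2\le C\sqrt\sigma$, and hence
$$\mathbb E|\xi_a|^2\le C\sqrt\sigma/P .$$

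**Optimization error.** A function $g=v\cdot\Phi_\sigma$ has $\|g\|\le C|v|/\sigma$. By (10), $\|g\|^2_{L^2(p_\sigma)}\ge c\sigma^2\|g\|^2$ for all $g\in\mathcal H$. The flow therefore converges at rate at least $c\sigma^2$. Since $\|\bar f^a\|_{L^2(p_\sigma)}\le1$, at time $P/\sigma^3$ we have
$$\|f^a_\sigma-\bar f^a\|^2_{L^2(p_\sigma)}\le e^{-2cP/\sigma}\le C\sigma/P.$$

Using (10) to pass from $p_\sigma$ to $q_\sigma$, the integral in (9) is bounded for every $\eta$ by
$$C\int_0^S\Big(\sum_a|\xi_a|^2+\frac\sigma P\Big)\frac{d\sigma}{\sigma}.$$
This random variable has expectation at most $C/P$. Markov's inequality completes the proof. ∎

### C.2 Proof of Theorem 4

Write $K_y=K_\infty(\cdot,y)$ and define the operators
$$A_x=\mathbb E_z\big[K_{x+\sigma z}\otimes K_{x+\sigma z}\big],\qquad\widehat A=\frac1P\sum_iA_{x_i},\qquad A=\mathbb EA_x.$$
Let $e_\tau=f^a-f^{*a}$ be the error at time $\tau$, so that $\|e_\tau\|^2_{L^2(q_\sigma)}=\langle e_\tau,Ae_\tau\rangle$.

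**Tangential coordinates.** For $a\le k$, we have $\|f^{*a}\|\le1$ and
$$e_\tau=-e^{-\tau\widehat A}f^{*a}+\int_0^\tau e^{-t\widehat A}\xi\,dt,\qquad\xi=-\frac1P\sum_i\mathbb E_z\big[K_{x_i+\sigma z}\,(z_a+f^{*a}(x_i+\sigma z))\big].$$
The spectral theorem gives $\|e_\tau\|\le1+\tau\|\xi\|$ and $\|\widehat A^{1/2}e_\tau\|\le\tau^{-1/2}(1+\tau\|\xi\|)$. Therefore
$$\langle e_\tau,Ae_\tau\rangle\le\big(\tau^{-1}+\|A-\widehat A\|_{\rm HS}\big)\big(1+\tau\|\xi\|\big)^2.$$
Both $\xi$ and $\widehat A-A$ are averages of independent centered Hilbert-valued variables, with moments bounded uniformly in $\sigma\le S$. Thus $\mathbb E\|\xi\|^4\le C/P^2$ and $\mathbb E\|A-\widehat A\|_{\rm HS}^2\le C/P$. At $\tau=\sqrt P$, Cauchy–Schwarz gives
$$\mathbb E\langle e_\tau,Ae_\tau\rangle\le C/\sqrt P.\tag{11}$$

**Normal coordinates.** For $a>k$, the function $f^{*a}$ has zero loss and norm at most $1/\sigma$. Hence $e_\tau=-e^{-\tau\widehat A}f^{*a}$.

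Let $J$ flip coordinate $a$. The kernel is invariant under $J$, and each $A_x$ with $x\in V$ commutes with it. We may therefore restrict all operators to functions that are odd under $J$. On this subspace, integrating (K2) along the segment from $y$ to $Jy$ gives
$$\|A_x\|\le\tfrac14\,\mathbb E_z\|K_y-K_{Jy}\|^2\le C\sigma(1+|x|)^C,\qquad y=x+\sigma z.$$

Draw an independent point $x_0\sim q$ and put $\lambda=\max_{0\le i\le P}\|A_{x_i}\|$. Gaussian tails give $\mathbb E\lambda^2\le C\sigma^2(\log P)^C$. Let $e_t^+$ be the error of the flow with operator $A^+=\widehat A+A_{x_0}/P$. Duhamel's formula reads
$$e_\tau-e_\tau^+=\frac1P\int_0^\tau e^{-(\tau-t)\widehat A}A_{x_0}e_t^+\,dt.$$
By Cauchy–Schwarz,
$$\langle e_\tau,A_{x_0}e_\tau\rangle\le2\langle e^+_\tau,A_{x_0}e^+_\tau\rangle+\frac{2\lambda^2\tau}{P^2}\int_0^\tau\langle e^+_t,A_{x_0}e^+_t\rangle\,dt.$$

Both $e^+$ and $\lambda$ are symmetric in $x_0,\dots,x_P$. In expectation, we may thus replace $A_{x_0}$ on the right by its average over these points, which is at most $A^+$. The function $t\mapsto\langle e_t^+,A^+e_t^+\rangle$ is nonincreasing and has integral at most $1/(2\sigma^2)$. It follows that
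$$\mathbb E\langle e_\tau,Ae_\tau\rangle\le\frac1{\sigma^2\tau}+\frac{C\tau(\log P)^C}{P^2}.\tag{12}$$
At $\tau=P/\sigma$, this is at most $C(\log P)^C/(P\sigma)$. Substituting (11) and (12) into (9) and applying Jensen's inequality proves the theorem. ∎

If all coordinates are stopped at $\tau=\sqrt P$, then (11) and (12) show that the expected integral in (9) tends to zero when $P\ge\eta^{-4-\varepsilon}$ and $\eta\to0$.

### C.3 Convergence in width

Fix $X$, $\eta>0$ and a schedule that does not depend on the weights. Constants here may depend on everything except $M$. We have
$$\mathbb E_w\big(K_M(x,y)-K_\infty(x,y)\big)^2\le C|\tilde x|^2|\tilde y|^2/M.$$
The corresponding integral operators on $L^2(p_\sigma)$ therefore satisfy $\mathbb E_w\|T_M-T_\infty\|^2\le C/M$.

Since $\|e^{-tT_M}-e^{-tT_\infty}\|\le t\|T_M-T_\infty\|$, representation (5) shows that the two trained fields differ at $y$ by at most $C|\tilde y|^2/M$ in mean square. The infinite-width sampler has bounded second moments on $[\eta,S]$. Girsanov's formula then bounds the expected KL divergence between the samplers by $C/M$. Their expected total variation distance therefore tends to zero.

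## Appendix D: Proof of Proposition 5

Constants may depend on $X$ and the weights, and we take $\sigma\le1$.

**Reducing the validation loss requires a large norm.** We first show that
$$|\mathbb E\,z_ag(x+\sigma z)|\le C\sigma\|g\|\qquad\text{for }x\sim q\text{ and all }g\in\mathcal H.\tag{13}$$
For finite $M$, it suffices to check the spanning functions $g=I_j\tilde y_b$, with $I_0\equiv1$. The case $j=0$ is immediate. For $j\ge1$, we have $\mathbb E\,z_ag(x)=0$ and
$$|g(x+\sigma z)-g(x)|\le\sigma|z|+(1+|x|)\,\mathbf 1\{|w_j\cdot\tilde x|\le\sigma|w_j||z|\}.$$
The right side has expectation at most $C\sigma|z|$ over $x$, which gives (13).

For $M=\infty$, let $y=x+\sigma z$ and $y'=x'+\sigma z'$ be independent. Almost every coordinate line avoids the singularity of the kernel, so Gaussian integration by parts and (K2) give
$$\|\mathbb E\,z_aK_y\|^2=\sigma^2\,\mathbb E\,\partial_{y_a}\partial_{y'_a}K_\infty(y,y')\le C\sigma^2\,\mathbb E\frac{(1+|y|+|y'|)^C}{|y-y'|}\le C\sigma^2.$$
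The last step uses Hölder's inequality and $k\ge2$. This proves (13).

Consequently,
$$L_a(g)\ge1-C\sigma\|g\|.\tag{14}$$
Also, $L_a(g)^{1/2}\ge\|g\|_{L^2(q_\sigma)}-1$. We use (14) at early times. At all later times, we show that $\|f^1\|_{L^2(q_\sigma)}\to\infty$ uniformly, so the validation loss diverges.

**Finite width.** Taking $g=0$ in (3) gives $\|f^a\|^2\le\tau$. For $\tau\le\sigma^{-3/2}$, (14) then gives a total loss of at least $d-C\sigma^{1/4}$.

By the rank assumption, there are coefficients $c_j$ with $\sum_jc_jI_j(x_i)=(x_i)_1$ for every $i$. Put
$$g(y)=\frac1\sigma\Big(\sum_jc_jI_j(y)-y_1\Big).$$
Almost surely, all the $I_j$ are constant on balls of some radius $r_0>0$ around the training points. On these balls, $g(x_i+\sigma z)=-z_1$. Thus $\widehat L_1(g)=o(\sigma)$, while $\|g\|\le C/\sigma$.

Apply (3) at time $\sigma^{-3/2}$ to $tg$, where $t$ is a small constant multiple of $\sqrt\sigma$. By convexity,
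$$\widehat L_1(f^1)\le1-t+Ct^2\sigma^{-1/2}+o(\sigma)\le1-c\sqrt\sigma.$$
This bound persists at all later times. At each such time, some training point $x_i$ has loss at most $1-c\sqrt\sigma$.

On $B(x_i,r_0)$, the function $f^1$ is affine, with slope $\beta$, say. By symmetry of the Gaussian restricted to this ball, the loss at $x_i$ is at least $(1+\sigma\beta_1)^2(1-o(\sigma))$. Hence $|\beta_1|\ge c\sigma^{-1/2}$.

Take a fixed cube centered at $x_i$ inside the ball. Its $q_\sigma$-mass is bounded below. Under $q_\sigma$, the first coordinate is independent of the others, and its density is bounded below on the side of the cube. Therefore $\|f^1\|_{L^2(q_\sigma)}^2\ge c\beta_1^2\to\infty$.

**Infinite width.** Fix $0<r\le\min\{\Delta/4,1\}$ and let $\tau_r=e^{r^2/(4\sigma^2)}$. For $\tau\le\tau_r$, Lemma 6 and (14) give a total loss of at least $d-C\sqrt r-o(1)$, with $C$ independent of $r$.

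For $\tau\ge\tau_r$, Lemma 6 gives $\widehat L_1(f^1)\le C\sigma^{-2}e^{-r^2/(4\sigma^2)}$. On $D=B(x_1,r/2)$, the density of $q_\sigma$ is at most $e^{r^2/(8\sigma^2)}$ times that of $\mathcal N(x_1,\sigma^2I)$. So
$$\int_D\Big(f^1(y)+\frac{(y-x_1)_1}{\sigma}\Big)^2q_\sigma(dy)\le Pe^{r^2/(8\sigma^2)}\,\widehat L_1(f^1)\to0.$$
Since $\int_D(y-x_1)_1^2\,q_\sigma(dy)$ has a positive limit, $\|f^1\|_{L^2(q_\sigma)}\to\infty$ uniformly over $\tau\ge\tau_r$. Letting $r\to0$ gives the lower bound $d$.

In both cases, the matching upper bound is attained at $\tau=0$. ∎
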